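# Only spheres cannot be stratified: rigidity and stability of the Euclidean mean-distance ranking on closed hypersurfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The stratified Wasserstein embedding sorts the points of a shape by their mean distance to the rest of the shape. We ask on which closed contours and surfaces, equipped with Euclidean distance and uniform surface measure, all points tie. We prove that this happens only on round spheres, in every dimension and with no assumption of smoothness or convexity. The same holds for the moment of any order $1\le p<\infty$. For convex hypersurfaces, the standard deviation of the mean distance equals, up to a dimensional factor, the stratified Wasserstein, Gromov–Wasserstein and Wasserstein distances to the family of spheres. This extends to nonconvex hypersurfaces under a two-sided ball condition, on which the factor then depends. Partial ties behave differently. On meshes, and on connected analytic hypersurfaces other than spheres, every tie has measure zero, so the estimator with a fixed number of bins is consistent. Yet there are infinitely smooth convex hypersurfaces on which most points tie and the estimator has no deterministic limit.

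## Author summary

One way to compare cell outlines without landmarks is to order the points of each outline from central to peripheral, using their average distance to the other points. On a circle or a sphere all the averages agree, and no order exists. We show that no other closed outline or surface has this property. For convex shapes, the spread of the averages also measures how far the shape is from round, as accurately as an optimal transport computation does, up to a constant factor. We then give classes of shapes on which ties do no harm in large samples, and an example on which they do.

## Introduction

Zhao, Sutherland and Dao Duc [1] compare shapes by ranking their points and averaging the local distance distributions within each stratum. In practice they rank by the mean distance, which is the eccentricity of Mémoli [2]. Their guarantees assume that the ranking is regular. They report that it discriminates poorly on some nearly symmetric shapes, and they suggest higher moments as a remedy. Since their data are closed contours and surfaces, it is natural to ask which of these have a constant, or nearly constant, ranking. We have not found this question in the literature.

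Several characterizations of spheres come close. Mémoli and Needham [3] and O'Hara [4] recognize spheres, within classes of smooth shapes, from their entire distribution of distances. In potential theory, Reichel [5] and Mendez and Reichel [6] proved Gruber's conjecture that a smooth or convex surface on which the Newtonian potential of surface measure is constant must be a sphere. That theorem, which underlies a recent converse to Archimedes' theorem [7], relies on the potential being harmonic. For other powers of the distance, Reichel [8] and Lu and Zhu [9] treat *volume* measure by moving planes. Abas [10] proves rigidity, and linear stability in dimensions at least three, for the cosine-weighted mean chord of a $C^1$ convex body, which is again a volume integral.

Measures whose mean distance is constant on their support go back to Björck [11]. Steinerberger [12] shows that every smooth closed convex curve of nearly constant curvature carries one. Rigidity therefore has to come from the uniformity of the measure.

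Surface measure is harder to treat than volume. The moving plane method produces two nested caps, and a positive weight has a larger integral over the larger cap. This need not hold for integrals over their boundaries. We recover the comparison by showing that constant mean distance forces a lower bound on the mean curvature, and that this bound outweighs the decay of the weight. The plane requires a separate argument. We then use rigidity to obtain a two-sided stability estimate and to study partial ties.

## Results

We state three theorems here. The distances and the estimator are defined in Methods, and the proofs are in the Supporting information.

### Overview of the setting

A *shape* is a compact set $S\subset\mathbb R^n$, $n\ge2$, with disconnected complement and $0<\mathcal H^{n-1}(S)<\infty$. Let $\mu=\mu_S$ be the restriction of $\mathcal H^{n-1}$ to $S$, normalized to have mass one. For $x\in\mathbb R^n$ put

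$$r_p(x)=\int_S|x-y|^p\,d\mu(y).$$

The ranking functional of [1] is $r=r_1$. We write $s(S)$ for the standard deviation of $r(X)$ when $X\sim\mu$.

A shape is *convex* if it bounds a convex body. It is *$\tau$-regular* if it bounds a bounded open set and each of its points is touched from both sides by balls of radius $\tau\operatorname{diam}S$. It is a *mesh* if it is a finite union of $(n-1)$-simplices.

### A constant ranking forces a sphere

**Theorem 1.** *Let $1\le p<\infty$. If $r_p$ is constant on a shape $S$, then $S$ is a round sphere.*

Thus any single moment of order at least one separates some points of every nonspherical shape. The statement fails at $p=\infty$, because the largest distance is constant on the boundary of every body of constant width.

### The spread of the ranking measures the distance to spheres

**Theorem 2.** *Let $S$ be convex or $\tau$-regular, and let $\Sigma$ range over all round spheres in $\mathbb R^n$. Then*

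$$s(S)\le\inf_\Sigma D_2(S,\Sigma)\le\inf_\Sigma \mathrm{SLB}_2(S,\Sigma)\le\inf_\Sigma GW_2(S,\Sigma)\le2\inf_\Sigma W_2(\mu_S,\mu_\Sigma)\le C\,s(S).$$

*The constant $C$ depends only on $n$ in the convex case, and only on $n$ and $\tau$ in the regular case.*

The first four inequalities are elementary and follow the pattern of [2]. The last one is the new statement, and it makes all five quantities comparable. In particular its linear rate is optimal. The shape need not be close to a sphere, and a convex shape may be arbitrarily thin.

Some hypothesis is necessary. For tori shrinking to a circle in $\mathbb R^3$, the spread $s$ tends to zero while the Wasserstein distance to spheres does not.

### Partial ties separate analytic shapes from smooth ones

**Theorem 3.**

*(a) Let $S$ be a mesh, or a connected closed embedded real-analytic hypersurface that is not a sphere. Then every level set of $r$ is $\mu$-null. On these shapes, and on spheres, the estimator with any fixed number of bins converges almost surely to its population value.*

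*(b) For every $n\ge2$ and $0<\alpha<1/2$ there is a nonspherical $C^\infty$ convex shape of positive curvature on which $r$ is constant on a set of measure greater than $1-\alpha$. It can be chosen so that, for every fixed number $B\ge2$ of bins, the estimator does not converge in probability to any deterministic limit.*

## Discussion

Total failure of the ranking is harmless, since it occurs only on spheres, where all local distance distributions agree. Within the classes of Theorem 2, a nearly constant ranking occurs only near spheres. Ties on part of a shape are more troublesome. There sampling noise decides the order, and this noise is spatially correlated, so averaging within a bin does not remove it.

The results have several limits. The constant in Theorem 2 comes from compactness and is not explicit. Theorem 3 keeps the number of bins fixed, as the experiments in [1] do. It does not address the refinement of bins, which [1] studies under a regularity hypothesis on the ranking. We assume exact surface measure, which boundary voxels need not sample. Finally, the choice of Euclidean distance matters: under arclength distance, all points of any rectifiable simple closed curve tie.

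## Methods

### Distances between shapes

Let $\nu_x$ be the law of $|x-Y|$ for $Y\sim\mu$, and let $Q_x\in L^2(0,1)$ be its quantile function. Then $\int_0^1Q_x=r(x)$ and $\|Q_x-Q_y\|_2\le|x-y|$. With $F$ the distribution function of $r(X)$, the stratified embedding and distance are

$$\Phi_S(u)=\mathbb E\big[Q_X\mid r(X)=F^{-1}(u)\big],\qquad D_2(S,S')^2=\int_0^1\|\Phi_S(u)-\Phi_{S'}(u)\|_2^2\,du.\tag{M1}$$

This is the definition of [1] when $F$ is continuous. Otherwise it averages over tied points. With $\pi$ ranging over couplings of $\mu_S$ and $\mu_{S'}$,

$$\mathrm{SLB}_2^2=\inf_\pi\int\|Q^S_x-Q^{S'}_y\|_2^2\,d\pi,\qquad GW_2^2=\inf_\pi\iint\big(|x-x'|-|y-y'|\big)^2\,d\pi(x,y)\,d\pi(x',y').$$

### The binned estimator

Draw $X_1,\dots,X_N$ independently from $\mu$. Let $\hat Q_i$ be the quantile function of the distances from $X_i$ to the other sample points. Sort the points by $\int\hat Q_i$, breaking ties arbitrarily. Equivalently, sort them by $\hat r(x)=N^{-1}\sum_j|x-X_j|$. Split the list into $B$ consecutive bins of size $N/B+O(1)$.

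The estimator $\hat\Phi_b$ is the average of $\hat Q_i$ over bin $b$. Its population value is $B\int_{(b-1)/B}^{b/B}\Phi_S(u)\,du$. Convergence is understood in $L^2(0,1)$.

### Published tools

Let $\sigma$ be the uniform probability measure on $\mathbb S^{n-1}$. Besides standard facts about convex bodies [13], we use the following.

**Negative type [14].** For $0<p<2$, put $I_p(m,m')=\iint|x-y|^p\,dm\,dm'$. If $m$ is a compactly supported signed measure of total mass zero, then

$$I_p(m,m)=-c_{n,p}\int|\hat m(\xi)|^2|\xi|^{-n-p}\,d\xi\le0,\tag{M2}$$

with equality only for $m=0$.

**Transport on the sphere.** Peyre [15] proves $W_2(m,m')\le2\|m-m'\|_{\dot H^{-1}(m)}$ on connected Riemannian manifolds. With the Poincaré inequality this gives, for every probability density $\rho$,

$$W_2(\sigma,\rho\sigma)\le2\|\rho-1\|_{L^2(\sigma)}.\tag{M3}$$

**The distance operator.** Let $Th(\omega)=\int|\omega-\eta|\,h(\eta)\,d\sigma(\eta)$. This operator is compact on $L^2(\sigma)$. By the Funk–Hecke formula it acts on spherical harmonics of degree $\ell$ by a scalar $\lambda_\ell$, where

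$$\lambda_0>0,\qquad \lambda_{\ell+1}=\frac{2\ell-1}{2\ell+2n-1}\,\lambda_\ell .$$

In particular $\lambda_\ell>\lambda_1$ for $\ell\ne1$. The operator

$$L=\tfrac12\lambda_0I+(n-\tfrac12)T=(n-\tfrac12)(T-\lambda_1I)\tag{M4}$$

therefore has exactly the harmonics of degree one as its kernel.

## Supporting information

### S1 Text. Proof of Theorem 1

Suppose that $r_p=c$ on $S$. The first lemma builds on Wilson's observation that constant mean distance excludes collinear triples unless the set is a segment (see [12, Proposition 1]).

**Lemma 1.** *$S$ bounds a strictly convex body $K$ and is of class $C^1$. If $(n,p)\ne(2,1)$, then $r_p$ and $S$ are of class $C^2$.*

*Proof.* The measure of a shape is not carried by a line. For $n\ge3$, lines are null. For $n=2$, take a point off the given line in a bounded component of $\mathbb R^2\setminus S$. Every ray from this point meets $S$. Radial projection is Lipschitz on $S$, and it maps the part of $S$ off the line onto at least a half-circle. That part therefore has positive length.

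It follows that $r_p$ is strictly convex on $\mathbb R^n$, also for $p=1$. Hence $c>\min r_p$, the set $K=\{r_p\le c\}$ is a strictly convex body, and $S\subset\partial K$. A proper subset of $\partial K$ has connected complement, so $S=\partial K$.

Since $\mu$ has no atoms, $r_p$ is $C^1$. Monotonicity of surface area for convex bodies gives $\mu(B(x,t))\le Ct^{n-1}$ for all $x$. The second derivatives of the kernel are $O(|x-y|^{p-2})$, so they are uniformly integrable when $n+p>3$. In that case $r_p$ is $C^2$. Finally $\nabla r_p\neq0$ on $S$, and the implicit function theorem applies. ∎

#### The case $n\ge3$ or $p\ge2$

Let $\mathbf N$ be the outer normal of $S$, let $H$ be the sum of its principal curvatures, and put $\beta=\max(2-p,0)$. The next bound is a noncollapsing inequality in the sense of Andrews [16]. We derive it from the quadratic majorization behind Weiszfeld's algorithm [17].

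**Lemma 2.** *For distinct $x,y\in S$,*

$$H(y)\ge\beta\,\frac{\mathbf N(y)\cdot(y-x)}{|y-x|^2}.$$

*Proof.* For $p\ge2$ this follows from convexity. Let $p<2$ and $n\ge3$, and put $V=\int|y-w|^{p-2}d\mu(w)$ and $g=|\nabla r_p(y)|$. Concavity of $t^{p/2}$ gives

$$|x-w|^p\le|y-w|^p+\tfrac p2|y-w|^{p-2}\big(|x-y|^2+2(x-y)\cdot(y-w)\big).$$

Integrating in $w$ and using $r_p(x)=r_p(y)$, we get

$$0\le g\,\mathbf N(y)\cdot(y-x)\le\tfrac p2V|y-x|^2 .$$

The Hessian of $|z|^p$ is $p|z|^{p-2}\big(I+(p-2)\,z\otimes z/|z|^2\big)$. Its trace on any hyperplane is at least $p(n+p-3)|z|^{p-2}$. Since $gH(y)$ is the trace of $\nabla^2r_p(y)$ on the tangent plane, $gH(y)\ge p(n+p-3)V$. The lemma follows because $2(n+p-3)\ge\beta$. ∎

We now show that $K$ has a hyperplane of symmetry orthogonal to any given direction, which we take to be $e_1$. The first step is Alexandrov's reflection [18].

**Step 1: the critical plane.** Write $K=\{(t,z):z\in P,\ a(z)\le t\le b(z)\}$, where $P$ is the projection of $K$ along $e_1$. By strict convexity, $a$ and $b$ are continuous on $P$ and agree exactly on $\partial P$. Translate along $e_1$ so that $\min(a+b)=0$, and let $z_0$ attain the minimum. Then $b\ge|a|$.

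Let a prime denote reflection in $\{y_1=0\}$, and put $\mathbb H=\{y_1>0\}$. We have

$$K'\cap\mathbb H=\{(t,z):0<t\le-a(z)\}\subset K .$$

The set $S'\cap\mathbb H$ is part of the upper graph of $K'$ over the interior of $P$. Its outer normal $\mathbf N'$ therefore satisfies

$$\mathbf N'_1>0\quad\text{on }S'\cap\mathbb H.\tag{1}$$

The point $x=(b(z_0),z_0)$ lies on both $S$ and $S'$. If $x_1>0$, then $K'\subset K$ near $x$. If $x_1=0$, then $z_0\in\partial P$ and $\mathbf N_1(x)=0$. In both cases $\mathbf N'(x)=\mathbf N(x)$.

**Step 2: the weight.** Define

$$k(y)=\begin{cases}|y-x'|^p-|y-x|^p,&\text{if }x_1>0,\\ y_1|y-x|^{p-2},&\text{if }x_1=0.\end{cases}$$

This function is locally bounded, odd under the reflection, positive on $\mathbb H$, and smooth on $\overline{\mathbb H}\setminus\{x\}$. Its integral over $S$ vanishes, because $r_p(x')=r_p(x)$ in the first case and $\partial_1r_p(x)=0$ in the second. Thus

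$$\int_{S\cap\mathbb H}k\,d\mathcal H^{n-1}=\int_{S'\cap\mathbb H}k\,d\mathcal H^{n-1}.\tag{2}$$

Let $y\in\mathbb H\setminus\{x\}$, and let $v$ be a vector with $v_1>0$ and $v\cdot(y-x)\ge0$. We claim that

$$v\cdot\nabla k(y)>-\beta\,\frac{v\cdot(y-x)}{|y-x|^2}\,k(y).\tag{3}$$

Put $d=|y-x|$. If $x_1=0$, the left side equals $v_1d^{p-2}+(p-2)k\,v\cdot(y-x)/d^2$, which gives (3). If $x_1>0$, put $d_*=|y-x'|>d$. Since $y-x'=y-x+2x_1e_1$,

$$v\cdot\nabla k=2px_1v_1d_*^{p-2}-p\big(d^{p-2}-d_*^{p-2}\big)\,v\cdot(y-x).$$

The first term is positive, and

$$p\big(d^{p-2}-d_*^{p-2}\big)=(2-p)\int_d^{d_*}pt^{p-3}dt\le\beta k/d^2 .$$

This proves (3).

**Step 3: dilating about the contact point.** Let $G=\{y:\mathbf N(x)\cdot(y-x)<0\}$. This half-space contains $K\setminus\{x\}$ and $K'\setminus\{x\}$. Each open ray from $x$ into $G$ meets $S'$ exactly once, and transversally. Hence every $y\in G$ can be written uniquely as $y=x+t(\bar y-x)$ with $t>0$ and $\bar y\in S'\setminus\{x\}$.

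Set $v(y)=\mathbf N'(\bar y)$. This is a $C^1$ unit vector field on $G$, normal to the dilates of $S'$ about $x$, so its divergence is their mean curvature. Lemma 2 holds for $S'$ and is invariant under dilation about $x$. Therefore

$$\operatorname{div}v\ge\beta\,\frac{v\cdot(y-x)}{|y-x|^2},\qquad v\cdot(y-x)\ge0\quad\text{on }G.\tag{4}$$

Consider the open set $E=(\operatorname{int}K\setminus K')\cap\mathbb H$. For $y\in E$ we have $t>1$, so $\bar y$ lies strictly between $x$ and $y$ and belongs to $\mathbb H$. By (1), $v_1(y)>0$. Now (3) and (4) give

$$\operatorname{div}(kv)>0\quad\text{on }E.$$

Put $G_\varepsilon=\{y:\mathbf N(x)\cdot(y-x)<-\varepsilon\}$. Apply the divergence theorem to $kv$ on the convex sets $K\cap\mathbb H\cap G_\varepsilon$ and $K'\cap\mathbb H\cap G_\varepsilon$, and subtract. There is no flux through $\partial\mathbb H$, where $k=0$. The flux through $\partial G_\varepsilon$ tends to zero, because $k$ is bounded and $K\cap\partial G_\varepsilon$ shrinks to $x$. Letting $\varepsilon\to0$ and using (2), we obtain

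$$\int_E\operatorname{div}(kv)=\int_{S\cap\mathbb H}k\,v\cdot\mathbf N-\int_{S'\cap\mathbb H}k\le0 .$$

So $E$ is empty, which means that $K=K'$.

Every hyperplane of symmetry contains the centroid of $K$. Thus $K$ is invariant under all reflections in hyperplanes through its centroid, and it is a ball.

#### The case $n=2$ and $1\le p<2$

Scale $S$ to have length $2\pi$, and let $\langle\cdot\rangle$ denote the average over $[0,2\pi]$. Put $d_t=2\sin(t/2)$ and $c_\circ=\langle d_t^p\rangle_t$. We show that $c\ge c_\circ$, and then that $c\le c_\circ$ with equality only for a circle.

For any probability measure $m$ on $S$ we have $I_p(m,\mu)=I_p(\mu,\mu)=c$. Applying (M2) to $m-\mu$ gives $I_p(m,m)\le c$.

Let $x(\theta)\in S$ be the point with outer normal $e_\theta=(\cos\theta,\sin\theta)$, and let $m$ be the law of $x(\theta)$ for uniform $\theta$. This is the curvature measure, which appears in [12] as an approximate equilibrium measure. The support function $h$ is $C^1$, and $\langle h\rangle=1$ by Cauchy's formula. Since $x(\theta)\cdot e_{\theta+t}=h(\theta)\cos t+h'(\theta)\sin t$,

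$$\big\langle(x(\theta+t)-x(\theta))\cdot(e_{\theta+t}-e_\theta)\big\rangle_\theta=2-2\cos t=d_t^2 .$$

As $|e_{\theta+t}-e_\theta|=d_t$, it follows that $\langle|x(\theta+t)-x(\theta)|\rangle_\theta\ge d_t$. Jensen's inequality now gives $c\ge I_p(m,m)\ge c_\circ$.

The reverse inequality is due to Lükő [19], and we recall the Fourier proof. Let $\gamma(\theta)=\sum_j a_je^{ij\theta}$ parametrize $S$ by arclength, so that $\sum j^2|a_j|^2=1$. For $0<t<2\pi$,

$$\langle|\gamma(\theta+t)-\gamma(\theta)|^2\rangle_\theta=4\sum_j|a_j|^2\sin^2(jt/2)\le d_t^2 .$$

The inequality is strict unless $a_j=0$ for all $|j|\ge2$. Since $p<2$, Jensen's inequality gives $c\le c_\circ$. Equality must hold, so those coefficients vanish. Then $|\gamma'|=1$ forces $a_1a_{-1}=0$, and $S$ is a circle. ∎

### S2 Text. Proof of Theorem 2

**The first four inequalities.** All points of a sphere $\Sigma$ have the same quantile function $Q^\Sigma$. By (M1), the integral of $\Phi_S(u)$ over the quantile variable is $F^{-1}(u)$. Two applications of Jensen's inequality give

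$$s(S)^2\le\int_0^1\Big(F^{-1}(u)-\int_0^1Q^\Sigma\Big)^2du\le D_2^2\le\int\|Q_x-Q^\Sigma\|_2^2\,d\mu=\mathrm{SLB}_2^2 .$$

A coupling of the two shapes induces a coupling of the local distance distributions at each pair of points, so $\mathrm{SLB}_2\le GW_2$. The triangle inequality gives $GW_2\le2W_2$.

The last inequality needs three lemmas. As in [10], we combine compactness with linearization at the sphere. The main difficulty is that the squared gradient in the area element can be as large as the linear terms, as it is for polytopes.

**Lemma 3.** *Let $S_j$ be shapes of diameter one, all convex or all $\tau$-regular, with $s(S_j)\to0$. After passing to a subsequence and applying similarities, $S_j=\{(1+f_j(\omega))\omega:\omega\in\mathbb S^{n-1}\}$, where:*

- *$f_j$ is Lipschitz, $\|f_j\|_\infty\to0$ and $\int f_j\,d\sigma=0$;*
- *$\mu_{S_j}$ has barycenter $0$;*
- *$f_j''\le A$ along unit-speed great circles, in the sense of distributions, with $A$ independent of $j$.*

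*Proof.* Translate the shapes into a fixed ball, and assume that $\mu_j=\mu_{S_j}$ converges weakly to a measure $m$. The mean-distance functions are 1-Lipschitz, so they converge locally uniformly to $r_m(x)=\int|x-y|\,dm(y)$. The variance of $r_m$ under $m$ is zero. Hence $r_m$ is constant on $\operatorname{supp}m$.

A $\tau$-regular shape of diameter one is, in a neighborhood of fixed size of each of its points, a single graph with bounded $C^{1,1}$ norm. By Arzelà–Ascoli, a subsequence converges in $C^1$, with multiplicity one, to a $\tau$-regular shape (see [20]). Its uniform measure is $m$, so it is a sphere by Theorem 1. The $S_j$ are then radial graphs about their barycenters with bounded second derivatives, and a dilation gives $\int f_j\,d\sigma=0$.

Now let $S_j=\partial K_j$ be convex, with $K_j\to K$ in Hausdorff distance. We first exclude that $K$ has empty interior. In that case the inradius $\varrho_j$ of $K_j$ tends to zero. Write $|\cdot|$ for $(n-1)$-dimensional measure. By Cauchy's formula, some orthogonal projection $P_j$ of $K_j$ has $|P_j|\ge c_n|S_j|$. Let $\ell_j$ be the length of the longest chord in the direction of projection. Then

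$$\ell_j|P_j|/n\le\operatorname{vol}K_j\le\varrho_j|S_j|.$$

The first bound holds because chord length is concave on $P_j$. The second follows by integrating the areas of the inner parallel surfaces. Thus $\ell_j\to0$.

For $x\in K_j$ and $0<t<1$, the set $x+t(K_j-x)$ lies in $K_j\cap\bar B(x,t)$, and its projection has measure $t^{n-1}|P_j|$. Every projecting line through this set meets $S_j$ within distance $t+\ell_j$ of $x$. Hence $\mu_j(\bar B(x,t+\ell_j))\ge c_nt^{n-1}$, and so $\operatorname{supp}m=K$.

Take distinct $x,z\in K$ with midpoint $w$. The function $|x-y|+|z-y|-2|w-y|$ is nonnegative, and it is positive near $y=w$. Therefore $r_m(x)+r_m(z)>2r_m(w)$, a contradiction.

So $K$ is a convex body. Boundary measures of convex bodies are weakly continuous [13], so $m=\mu_{\partial K}$, and $K$ is a ball by Theorem 1. Normalize as before. The functions $g_j=1/(1+f_j)$ are restrictions of convex gauges. They are therefore uniformly Lipschitz and satisfy $g_j''+g_j\ge0$ along great circles. Consequently $f_j''\le1/g_j+2g_j'^2/g_j^3\le A$. ∎

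From now on, norms of functions on $\mathbb S^{n-1}$ refer to $\sigma$. The next lemma is a one-sided form of Landau's interpolation inequality.

**Lemma 4.** *If $h$ is Lipschitz and $h''\le A$ along great circles, with $A>0$, then*

$$\|\nabla h\|_\infty^2\le16A\|h\|_\infty,\qquad\big\||\nabla h|^2\big\|_2\le C_nA\|h\|_2 .$$

*Proof.* Work on one great circle. If $h'(t)=a>0$, then $h'\ge a/2$ on $[t-a/(2A),t]$. The average of $|h|$ over this interval is at least $a^2/(16A)$. If $a<0$, use the corresponding interval to the right of $t$. Thus $h'^2\le16A\,Mh$, where $M$ is the uncentered maximal operator on the circle. The first bound follows. For the second, square this inequality, apply the Hardy–Littlewood theorem, and average over great circles. ∎

For a Lipschitz function $f$, put $x_f(\omega)=(1+f(\omega))\omega$. The area element of this parametrization is

$$J_f=(1+f)^{n-2}\sqrt{(1+f)^2+|\nabla f|^2}=1+(n-1)f+e_f,$$

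where the last equality defines $e_f$. Set

$$\mathcal F(f)(\omega)=\int|x_f(\omega)-x_f(\eta)|\,J_f(\eta)\,d\sigma(\eta).$$

Then $\mathcal F(f)=\bar J_f\cdot(r\circ x_f)$, where $\bar J_f=\int J_f\,d\sigma$.

**Lemma 5.** *If $\delta=\|f\|_\infty+\|\nabla f\|_\infty$ is small, then $|e_f|\le C(f^2+|\nabla f|^2)$ and*

$$\big|\mathcal F(f)-\lambda_0-Lf-Te_f\big|\le C\delta\,(|f|+\|f\|_1).$$

*Proof.* The bound on $e_f$ is Taylor's formula. With $f_1=f(\omega)$ and $f_2=f(\eta)$,

$$|x_f(\omega)-x_f(\eta)|^2=(1+f_1)(1+f_2)|\omega-\eta|^2+(f_1-f_2)^2 .$$

Since $(f_1-f_2)^2/|\omega-\eta|\le C\delta(|f_1|+|f_2|)$, we get

$$|x_f(\omega)-x_f(\eta)|=|\omega-\eta|\Big(1+\frac{f_1+f_2}2\Big)+O\big(\delta(|f_1|+|f_2|)\big).$$

Multiply by $J_f(\eta)$, use $J_f=1+O(\delta)$ in the terms containing $f_1$ or $f_2$, and integrate. ∎

**The last inequality.** Put $w(S)=\inf_\Sigma W_2(\mu_S,\mu_\Sigma)$. Suppose that $w(S_j)>j\,s(S_j)$ for a sequence in one of the two classes. Both sides scale linearly, and $w\le\operatorname{diam}$, so Lemma 3 applies.

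Put $\varepsilon_j=\|f_j\|_2>0$, $h_j=f_j/\varepsilon_j$ and $e_j=e_{f_j}$. By Lemma 4, $\|\nabla f_j\|_\infty\to0$ and $\|e_j\|_2\le C\varepsilon_j$. The density $\rho_j=J_{f_j}/\bar J_{f_j}$ thus satisfies $\|\rho_j-1\|_2\le C\varepsilon_j$. The map $x_{f_j}$ transports $\rho_j\sigma$ to $\mu_j$ with root mean square displacement at most $C\varepsilon_j$. By (M3), $w(S_j)\le C\varepsilon_j$, and so $s(S_j)=o(\varepsilon_j)$.

Lemma 5 now provides constants $c_j$, necessarily bounded, such that

$$Lh_j+T(e_j/\varepsilon_j)-c_j\longrightarrow0\quad\text{in }L^2.\tag{5}$$

Since $T$ is compact and $L=\frac12\lambda_0I+(n-\frac12)T$, a subsequence of $h_j$ converges strongly to some $h$. It satisfies $\|h\|_2=1$ and $\int h\,d\sigma=0$.

Strong convergence lets us remove the gradient term. Fix a smooth function $\varphi$. For large $j$, Lemma 4 applies to $f_j-\varepsilon_j\varphi$ with constant $A+1$. This gives

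$$\big\||\nabla f_j|^2\big\|_2\le C\varepsilon_j\|h_j-\varphi\|_2+2\varepsilon_j^2\big\||\nabla\varphi|^2\big\|_2,$$

with $C$ independent of $\varphi$. Hence $\limsup\|e_j\|_2/\varepsilon_j\le C\|h-\varphi\|_2$. As $\varphi$ is arbitrary, $\|e_j\|_2=o(\varepsilon_j)$.

By (5), $Lh$ is constant. Since $h$ has mean zero, (M4) shows that $h$ is a harmonic of degree one. But the barycenter condition reads

$$0=\int\omega\,(1+f_j)J_{f_j}\,d\sigma=n\varepsilon_j\int\omega\,h_j\,d\sigma+o(\varepsilon_j).$$

So $h$ is also orthogonal to all harmonics of degree one. This contradicts $\|h\|_2=1$. ∎

### S3 Text. Proof of Theorem 3

**Part (a): level sets.** The function $r$ is strictly convex for every shape, as shown in the proof of Lemma 1. A level set therefore meets each line in at most two points. By Fubini's theorem it is null in each face of a mesh.

Let $S$ be analytic. We show that $r|_S$ is analytic. Take an analytic chart $\psi$ defined near the closed unit ball $U\subset\mathbb R^{n-1}$, with area element $J$, and let $\xi$ be near $0$. The contribution of $S\setminus\psi(U)$ to $r(\psi(\xi))$ is analytic, because its kernel is nonsingular.

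In the remaining integral substitute $\eta=\xi+t(\theta-\xi)$, with $\theta\in\partial U$ and $0\le t\le1$. Then $\psi(\eta)-\psi(\xi)=t\,g(\xi,t,\theta)$, where $g$ is analytic and nowhere zero. Up to normalization, the integral becomes

$$\int_{\partial U}\int_0^1t^{n-1}\,|g(\xi,t,\theta)|\,J(\xi+t(\theta-\xi))\,(1-\xi\cdot\theta)\,dt\,d\theta .$$

The integrand is analytic and the domain is fixed and compact, so this contribution is analytic too.

If a level set has positive measure, then $r$ is constant on the connected manifold $S$. By Theorem 1, $S$ is a sphere.

**Part (a): consistency.** Let $\mu_N$ be the empirical measure. On any shape, almost surely, $\hat r\to r$ uniformly on $S$ and

$$\max_i\|\hat Q_i-Q_{X_i}\|_2\le W_2(\mu_N,\mu)+N^{-1/2}\operatorname{diam}S\longrightarrow0.\tag{6}$$

This settles the case of a sphere, where $Q_x$ does not depend on $x$.

In the other cases $F$ is continuous. By the Glivenko–Cantelli theorem, the rank of $X_i$ divided by $N$ equals $F(r(X_i))+o(1)$, uniformly in $i$. Bin $b$ therefore differs by $o(N)$ points from $\{i:(b-1)/B<F(r(X_i))\le b/B\}$. The claim follows from (6) and the strong law of large numbers in $L^2(0,1)$.

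**Part (b): prescribing the ranking.** We first check that $\mathcal F$ is a smooth map from a neighborhood of $0$ in $C^1(\mathbb S^{n-1})$ to $C^1(\mathbb S^{n-1})$. Put

$$A_f(\omega,\eta)=\frac{x_f(\omega)-x_f(\eta)}{|\omega-\eta|}.$$

The map $f\mapsto A_f$ is continuous and affine from $C^1$ to the bounded continuous functions off the diagonal, and $|A_0|=1$. Smoothness now follows from the formulas

$$\mathcal F(f)=\int|\omega-\eta|\,|A_f|\,J_f\,d\sigma(\eta),\qquad\nabla\mathcal F(f)=Dx_f(\omega)^{\top}\!\int\frac{A_f}{|A_f|}\,J_f\,d\sigma(\eta).$$

By Lemma 5, the derivative at $0$ is $L$. The operator $T$ maps $C^0$ boundedly into $C^1$, so it is compact on $C^1$. By (M4) and the Fredholm alternative, $L$ is invertible on even functions, both in $C^1$ and in $L^2$. Also, $\mathcal F$ preserves evenness.

Let $\chi$ be smooth and even. For small $t$, the inverse function theorem gives an even function $f_t$ with

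$$\mathcal F(f_t)=\lambda_0+t\chi,\qquad f_t=tL^{-1}\chi+O(t^2).$$

The map $\mathcal F$ commutes with rotations, so $f_t\circ R=\mathcal F^{-1}(\lambda_0+t\,\chi\circ R)$ for $R\in SO(n)$. The right side is smooth in $(t,R)$. Hence $f_t(\omega)$ is jointly $C^\infty$ in $(t,\omega)$. For small $t$, the shape $S=x_{f_t}(\mathbb S^{n-1})$ is therefore smooth and convex, with positive curvature.

Choose $\chi\ge0$ with $\int\chi\,d\sigma=1$, positive exactly on two small open caps about $\pm e_1$. By (M4),

$$L^{-1}\chi=\frac2{\lambda_0}\chi-\frac{2n-1}{\lambda_0}L^{-1}T\chi .$$

As the caps shrink, $T\chi$ tends uniformly to the nonconstant function $\frac12(|\omega-e_1|+|\omega+e_1|)$. So $L^{-1}T\chi$ has a nonconstant limit in $L^2$. We can thus fix the caps so that $L^{-1}\chi$ is nonconstant on $\{\chi=0\}$ and $\sigma\{\chi=0\}>1-\alpha$.

Now fix a small $t>0$. The minimum of $r$ on $S$ is attained exactly on $Z=x_{f_t}(\{\chi=0\})$, and $\mu(Z)>1-\alpha$. The function $|x|$ is nonconstant on $Z$, which is the closure of its relative interior. By central symmetry,

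$$\|Q_x\|_2^2=|x|^2+\int|y|^2d\mu(y).$$

Hence $Q_x$ is not almost everywhere constant on $Z$.

**Part (b): failure of convergence.** Let $\bar Q$ be the mean of $Q_x$ over $Z$. Choose $\zeta\in L^2(0,1)$ so that $\varphi(x)=\langle Q_x-\bar Q,\zeta\rangle$ is not almost everywhere zero on $Z$. The function $\varphi$ is continuous and has mean zero on $Z$. Since $1/(B\mu(Z))<1$, the lowest fraction $1/(B\mu(Z))$ of its distribution on $Z$ has a negative mean, which we call $-\kappa$.

The random functions $|\cdot-X_j|$ are bounded and 1-Lipschitz. By the central limit theorem for Lipschitz processes on a compact subset of $\mathbb R^n$ [21], $\sqrt N(\hat r-r)$ converges in law in $C(S)$ to a centered Gaussian field.

Consider this field in the quotient of $C(S)$ by the constants. A continuous linear functional on the quotient is a signed measure $m$ of mass zero. Its variance is that of $\int|x-Y|\,dm(x)$ for $Y\sim\mu$. If the variance vanishes, this potential is constant on $S$. Then $I_1(m,m)=0$, and $m=0$ by (M2). The Gaussian law on the quotient is thus nondegenerate, and so it has full support [22]. By the portmanteau theorem, the events

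$$\mathcal E_N=\Big\{\inf_{a\in\mathbb R}\big\|\sqrt N(\hat r-r)-\varphi-a\big\|_\infty<\kappa/4\Big\}$$

satisfy $\liminf\mathbb P(\mathcal E_N)>0$.

With probability tending to one, $Z$ contains more sample points than the first bin does. On $\mathcal E_N$, every point of that bin then has $r\le\min_S r+CN^{-1/2}$. The set where $0<r-\min_S r\le CN^{-1/2}$ has measure tending to zero. So the bin contains $M=N/B-o_{\mathbb P}(N)$ points of $Z$.

These are $M$ sample points of $Z$ with the smallest values of $\hat r$. On $Z$, the function $\sqrt N\hat r$ differs from $\varphi$ plus a constant by less than $\kappa/4$. Their average value of $\varphi$ therefore exceeds the smallest average over any $M$ sample points of $Z$ by at most $\kappa/2$. That smallest average tends to $-\kappa$. Together with (6), this gives

$$\langle\hat\Phi_1-\bar Q,\zeta\rangle\le-\kappa/2+o_{\mathbb P}(1)\quad\text{on }\mathcal E_N .$$

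The same argument with $-\zeta$ shows that this inner product also exceeds a fixed positive number with probability bounded away from zero. Hence $\hat\Phi_1$ has no deterministic limit in probability. ∎
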